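\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Random actions on changing networks:\\ a criterion for herding and bounds on its speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who learn from the random actions of their neighbors tend to end up in a herd. Leshem and Scaglione formulated this as a theorem for a fixed irreducible network and a constant learning rate. We consider any prescribed sequence of directed networks on $N$ agents. If the agents' rates at each time are within a constant factor of one another, herding is almost sure from every starting time and state if and only if the mean dynamics always reach consensus and the squared rates have infinite sum. If all rates are at least $\alpha>0$, the actions become permanently unanimous in expected time $O(N/\alpha^2+\Gamma)$, where $\Gamma$ is an explicit measure of the memory of the mean dynamics. The bound needs neither reversibility nor a common stationary distribution. With a common rate $\alpha<1$ and initial beliefs $1/2$, it gives the exact order on every fixed connected vertex-transitive network. For every fixed irreducible network we also find the limit law and the asymptotic mean of the herding time as $\alpha\to0$.
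\end{abstract}

A theorem which says that a society eventually herds leaves two questions open. One is whether the conclusion survives when contacts and attitudes change over time. The other is how long the society has to wait. We address both for agents who hold continuous beliefs but reveal only random binary actions.

The classical account of agreement is due to DeGroot \cite{degroot}, whose agents repeatedly average one another's beliefs. When the weights change, consensus amounts to ergodicity of backward matrix products \cite{cs}, a property that also governs mean square consensus under suitably small additive noise \cite{huang}. Bikhchandani, Hirshleifer and Welch \cite{bhw} showed that observing decisions in place of beliefs can produce cascades. Martins \cite{martins} brought the distinction between continuous opinions and discrete actions into statistical physics.

Leshem and Scaglione \cite{ls} combined these ideas by letting each agent average the Bernoulli actions of its neighbors. Their main theorem asserts that, on a fixed irreducible network with a constant rate, all beliefs converge almost surely to a common value in $\{0,1\}$. They also state an extension to ergodic random interactions. Abrahamsson, Danev and Larsson \cite{adl} identified gaps in the proof, gave a complete one, extended the theorem to reducible networks and discussed time-varying weights. These convergence theorems give no rate. For a closely related reinforced model on a fixed irreducible network, Aletti, Crimaldi and Ghiglietti \cite{acg1,acg2} determined which sequences of common rates lead to synchronization. They identified divergence of the sum of squared rates as the condition for a limit in $\{0,1\}$, extending the mean field result of \cite{cdlm}.

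More is known about speed in the voter model, where agents keep no private belief and duality with coalescing random walks is available \cite{hl}. Cox \cite{cox} treated tori, and Oliveira \cite{oliveira} bounded the consensus time by the hitting time for reversible chains. Shimizu and Shiraga \cite{ss} extended that bound to sequences of lazy reversible chains with a common stationary distribution. Conductance bounds for dynamic graphs appear in \cite{bgkm,rdl}. Private beliefs delay coalescence, as in the stepping stone model of genetics \cite{shiga}, and so introduce a second time scale.

We strengthen the theorem of \cite{ls,adl} in two directions. Theorem \ref{th:iff} replaces its hypotheses by a necessary and sufficient condition, valid on arbitrary changing networks when the agents' rates are comparable. Theorem \ref{th:time}, our main quantitative result, bounds the time of the last dissenting action when the rates are bounded below. Its proof weights each collision of two walks by the inverse of the expected number of walks headed to the same place, which removes any need for a stationary distribution. For fixed networks with a common constant rate, Theorem \ref{th:trans} gives a matching lower bound in the vertex-transitive case, and Theorem \ref{th:weak} gives exact asymptotics for small rates.

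\section{Herding under changing social pressure}\label{sec:herd}

There are $N\ge2$ agents with beliefs $x_n(t)\in[0,1]$ and deterministic initial values. Let $\F_t$ be generated by the actions before time $t$. Given $\F_t$, the actions $a_n(t)$ are independent Bernoulli variables with means $x_n(t)$. The update is
\begin{equation}\label{eq:model}
x_n(t+1)=(1-\alpha_n(t))\,x_n(t)+\alpha_n(t)\sum_{v=1}^N w_{nv}(t)\,a_v(t).
\end{equation}
The row-stochastic matrices $W(t)=(w_{nv}(t))$ and the rates $\alpha_n(t)\in[0,1]$ are deterministic, except in Section \ref{sec:random}. We write $\alpha(t)=\min_n\alpha_n(t)$ and assume that, for some constant $\kappa$,
\begin{equation}\label{eq:comp}
\max_n\alpha_n(t)\le\kappa\,\alpha(t)\qquad\text{for all }t.
\end{equation}
This holds if all agents use the same rate at each time, and also if the rates are bounded away from zero.

With $A(t)=\mathrm{diag}(\alpha_n(t))$, define
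\[
P(t)=I-A(t)+A(t)W(t),\qquad \Phi(t,s)=P(t-1)\cdots P(s),\qquad \Phi(s,s)=I.
\]
Then $\E\{x(t)|\F_s\}=\Phi(t,s)x(s)$, so the mean beliefs follow the DeGroot model. We write $\|\cdot\|$ for the maximum norm and put $V(s,t)=\sum_{s\le r<t}\alpha(r)^2$. For a stochastic matrix $Q$, let $\delta(Q)$ be the largest total variation distance between two rows, and recall that $\delta(QQ')\le\delta(Q)\delta(Q')$. The mean dynamics reach consensus from every starting time and state exactly when
\begin{equation}\label{eq:erg}
\lim_{t\to\infty}\delta(\Phi(t,s))=0\qquad\text{for every }s.
\end{equation}
In that case $\Phi(t,s)\to\one\pi(s)^T$ for a probability vector $\pi(s)$, because the column maxima decrease with $t$ and the column minima increase.

To study more than the mean, we trace beliefs backward in time. A {\it lineage} located at agent $n$ at time $s+1$ performs {\it step $s$} as follows. It draws a destination $v$ with probability $w_{nv}(s)$, and an independent uniform variable $U\in(0,1)$. If $U<\alpha_n(s)$ it {\it jumps} to $v$, where $v=n$ is allowed. Otherwise it stays at $n$. The result is its location at time $s$, so its transition matrix is $P(s)$. All draws are independent. Lineages that jump to the same agent in the same step {\it merge} into one. Merely sharing a location does not cause a merger. We call lineages {\it free} if the merging rule is ignored.

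The following is the version for \eqref{eq:model} of the dualities in \cite{hl,shiga}.

\begin{Lemma}\label{lem:dual}
Let $s\le t$ and let $n_1,\dots,n_k$ be agents, with repetitions allowed. Given $\F_t$, draw independent $b_i\sim\mathrm{Bernoulli}(x_{n_i}(t))$. The law of $(b_i)$ given $\F_s$ can be generated as follows. Start lineages at $n_1,\dots,n_k$ at time $t$ and run them to time $s$. Give each survivor an independent $\mathrm{Bernoulli}(x_v(s))$ color, where $v$ is its location. Let $b_i$ be the color of the survivor containing lineage $i$.
\end{Lemma}
\begin{pf}
By \eqref{eq:model}, a Bernoulli$(x_n(t))$ variable is obtained by returning $a_v(t-1)$ with probability $\alpha_n(t-1)w_{nv}(t-1)$, and a fresh Bernoulli$(x_n(t-1))$ variable with the remaining probability. Make this choice independently for each $i$. Two indices use the same variable exactly when they choose the same action. The distinct variables used are independent given $\F_{t-1}$. This proves the case $s=t-1$, and induction gives the rest.
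\end{pf}

Let $d(t)=\min\{\|x(t)\|,\|\one-x(t)\|\}$ be the distance to the nearer herd.

\begin{Lemma}\label{lem:pair}
If \eqref{eq:erg} holds and $\sum_t\alpha(t)^2=\infty$, then $\E\,d(t)^2\to0$.
\end{Lemma}

\begin{Lemma}\label{lem:stable}
Assume \eqref{eq:comp} and $\sum_t\alpha(t)^2=\infty$. For every $\theta>0$ there is $\epsilon>0$ such that, for every $s$, on the event $\|x(s)\|\le\epsilon$,
\[
\Pr\Big(\sup_{t\ge s}\|x(t)\|>\theta\,\Big|\,\F_s\Big)\le\theta .
\]
\end{Lemma}

Both lemmas are proved in the Appendix. The second uses no connectivity at all. Together they lead to the criterion.

\begin{Theorem}\label{th:iff}
Under \eqref{eq:comp}, the following are equivalent.
\begin{enumerate}
\item[(a)] From every starting time $s$ and every $x(s)\in[0,1]^N$, the vector $x(t)$ converges almost surely to $\zero$ or to $\one$.
\item[(b)] Condition \eqref{eq:erg} holds and $\sum_t\alpha(t)^2=\infty$.
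\end{enumerate}
When they hold, the limit is $\one$ with probability $\pi(s)^Tx(s)$.
\end{Theorem}
\begin{pf}
Assume (b). It is preserved by shifting time, so we may start at time $0$. Let $E_\theta$ be the event that $\limsup_t\|x(t)\|\le\theta$ or $\limsup_t\|\one-x(t)\|\le\theta$. The process $\one-x(t)$ also satisfies \eqref{eq:model}, so Lemma \ref{lem:stable} gives
\[
\Pr(E_\theta)\ge(1-\theta)\Pr(d(r)\le\epsilon)\qquad\text{for every }r.
\]
By Lemma \ref{lem:pair}, $\Pr(E_\theta)\ge1-\theta$. Letting $\theta\downarrow0$ proves (a). The probability of the limit $\one$ follows from $\E x(t)=\Phi(t,s)x(s)$ and bounded convergence.

Assume (a). Starting from each unit vector and taking expectations, we see that every column of $\Phi(t,s)$ tends to a constant vector. This is \eqref{eq:erg}. Suppose that $\sum_t\alpha(t)^2<\infty$. Choose $s$ with $\kappa^2V(s,\infty)\le1/2$ and start from $x(s)=\frac12\one$. Two lineages merge in step $r$ with probability at most $\kappa^2\alpha(r)^2$. Hence Lemma \ref{lem:dual} gives $\E\{x_n(t)(1-x_n(t))\}\ge1/8$ for all $t\ge s$, contradicting (a).
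\end{pf}

For a fixed irreducible $W$ and constant rates in $(0,1)$, the matrix $P$ is primitive. Thus (b) holds, and we recover the theorem of \cite{ls}. Assumption \eqref{eq:comp} cannot simply be deleted. If two agents both observe only agent 1, with $\alpha_1(t)=1$ and $\alpha_2(t)=1/(t+2)$, they herd although $\sum_t\alpha(t)^2<\infty$.

\subsection{Random networks and rates}\label{sec:random}

Since Theorem \ref{th:iff} applies to each sequence separately, no stationarity or independence across time is needed for random interactions.

\begin{Corollary}
Let $(W(t),A(t))_{t\ge0}$ be random, independent of the coins that generate the actions, and satisfy \eqref{eq:comp} almost surely. Then (a) holds if and only if (b) holds almost surely.
\end{Corollary}
\begin{pf}
Condition on the whole sequence. The proof that (a) implies (b) uses only countably many starting times and states, so the exceptional null sets can be combined.
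\end{pf}

\section{The time to herd}\label{sec:time}

In this section $\alpha_n(t)\ge\alpha>0$ for all $n$ and $t$, and the process starts at time $0$. The {\it herding time} is
\[
T=\inf\{t\ge0:\ \text{the actions }a_n(r),\ 1\le n\le N,\ r\ge t,\ \text{are all equal}\}.
\]
After time $T$ the beliefs converge geometrically, since $d(T+r)\le(1-\alpha)^r$.

\subsection{A bound for arbitrary networks}

For a stochastic matrix $Q$, let
\[
L(Q)=\sum_v\max_nQ_{nv}.
\]
This is the max-Doeblin coefficient of \cite{ms}, and its logarithm is known as maximal leakage. It equals $N$ for the identity and $1$ when all rows agree. We use two elementary facts:
\begin{equation}\label{eq:L}
L(QQ')\le L(Q),\qquad 0\le L(Q)-1\le(N-1)\,\delta(Q).
\end{equation}
The first follows by summing $(QQ')_{nv}\le\sum_u(\max_{n'}Q_{n'u})Q'_{uv}$ over $v$. The second follows from $L(Q)-1=\sum_v\max_n(Q_{nv}-Q_{1v})^+$. Define
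\begin{equation}\label{eq:R}
\Gamma=\sup_{t\ge0}\sum_{s=0}^t\big(L(\Phi(t,s))-1\big),\qquad R=\frac N{\alpha^2}+\Gamma .
\end{equation}
Note that $\Gamma$ depends only on the mean dynamics. To let lineages run indefinitely, we set $A(s)=I$ and $W(s)=\Pi:=\one\one^T/N$ for $s<0$. Then $\sum_{s\le t}(L(\Phi(t,s))-1)\le\Gamma$ for every integer $t$.

The time $T$ involves infinitely many future actions, but finitely many lineages control it. Let $G_1,\dots,G_N$ be independent of each other and of everything else. Each is a sum over $r\ge0$ of independent Bernoulli$((1-\alpha)^r)$ variables, the term $r=0$ being $1$. Their total $G$ has mean $N/\alpha$.

\begin{Lemma}\label{lem:future}
Let $0\le s\le t$. Start $G_n$ lineages at each agent $n$ at time $t$, and color the survivors at time $s$ as in Lemma \ref{lem:dual}. Then
\[
\Pr(T>t\,|\,\F_s)\le\Pr(\text{both colors occur}\,|\,\F_s).
\]
\end{Lemma}
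\begin{pf}
If all actions at times $t,\dots,t+r-1$ are $0$, then $x_n(t+r)\le(1-\alpha)^rx_n(t)$. As in \cite{adl}, the probability given $\F_t$ that all actions from time $t$ on are $0$ is therefore at least
\[
\prod_n\prod_{r\ge0}\big(1-(1-\alpha)^rx_n(t)\big)=\E\Big\{\prod_n(1-x_n(t))^{G_n}\Big|\F_t\Big\}.
\]
The right side is the probability of seeing only zeros in $G_n$ independent samples from each belief $x_n(t)$. Add the corresponding bound for the action $1$ and apply Lemma \ref{lem:dual}.
\end{pf}

Taking $s=t$ gives $\Pr(T>t)\le(N/\alpha)\E\,d(t)$. So $T$ is almost surely finite whenever \eqref{eq:erg} holds. The next lemma is the main estimate.

\begin{Lemma}\label{lem:key}
Suppose $\Gamma<\infty$. Start $k\ge2$ lineages at any time and any locations, and run them for $m\ge\max\{8R/k,1/\alpha\}$ steps. Their number decreases by at least $2^{-11}k$ in expectation.
\end{Lemma}
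\begin{pf}
Let $t$ be the starting time. The step indices $s,u$ below range over $t-m,\dots,t-1$. Run $k$ free lineages. Whenever several living lineages jump to the same agent in the same step, declare all but the one of least index dead. The living lineages then form the merging system. Let $S$ be the final set of dead lineages.

Let $Y_i(s)$ and $U_i(s)$ be the draws of lineage $i$ in step $s$, and let $J_i(s)$ indicate that $U_i(s)<\alpha$. The $J_i(s)$ are independent Bernoulli$(\alpha)$ variables, and $J_i(s)=1$ forces a jump. If lineage $i$ starts at $n_i$, put
\[
\nu_i(s,v)=\Pr(Y_i(s)=v)=[\Phi(t,s+1)W(s)]_{n_iv},\qquad\rho(s,v)=\sum_i\nu_i(s,v).
\]
Let $B_i(s)$ be the event that
\begin{equation}\label{eq:regular}
\sum_{r=1}^{l}J_i(s+r)\le8\alpha l\qquad\text{for all }1\le l\le t-1-s.
\end{equation}
Sample means form a reverse martingale, so Doob's inequality gives $\Pr(B_i(s))\ge7/8$. Let $X_i(s,v)$ indicate that $J_i(s)=1$, $Y_i(s)=v$ and $B_i(s)$ occurs. Since $J_i(s)$ is independent of the pair $(Y_i(s),B_i(s))$,
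\[
\E X_i(s,v)=\alpha\big(\nu_i(s,v)-e_i(s,v)\big),\qquad e_i\ge0,\qquad\sum_ve_i(s,v)\le\tfrac18 .
\]
For $i\ne j$ define the weighted collision counts
\[
Z_{ij}=\sum_{s,v}\frac{X_i(s,v)X_j(s,v)}{\rho(s,v)},\qquad Z_i=\sum_{j\ne i}Z_{ij},
\]
omitting terms with $\rho(s,v)=0$. If $Z_{ij}>0$, at least one of $i,j$ belongs to $S$. As $Z_{ij}=Z_{ji}$, it follows that $\sum_iZ_i\le2\sum_{i\in S}Z_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cover}
\Big(\E\sum_iZ_i\Big)^2\le4\,\E|S|\cdot\E\sum_iZ_i^2 .
\end{equation}

{\it First moment.} For fixed $(s,v)$,
\[
\frac1\rho\sum_{i\ne j}(\nu_i-e_i)(\nu_j-e_j)\ge\rho-\max_i\nu_i-2\sum_ie_i .
\]
By \eqref{eq:L}, the sum of the right side over $v$ is at least $3k/4-L(\Phi(t,s+1))$. Since $3k/4-1\ge k/4$ and $\Gamma\le mk/8$,
\begin{equation}\label{eq:first}
\E\sum_iZ_i\ge\alpha^2\Big(\frac{mk}4-\Gamma\Big)\ge\frac{\alpha^2mk}8 .
\end{equation}

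{\it Second moment.} We split $\E\sum_iZ_i^2$ into three contributions.

First consider the products $Z_{ij}Z_{ij'}$ with $j\ne j'$. Given the draws of lineage $i$, the variables $Z_{ij}$ are independent, and their conditional means sum to at most $\alpha\sum_sJ_i(s)$. As $\alpha m\ge1$, these products contribute at most
\[
k\alpha^2(\alpha^2m^2+\alpha m)\le2k\alpha^4m^2 .
\]

Next consider the terms of $Z_{ij}^2$ that use the same step twice. They vanish unless they also use the same destination twice, so they contribute at most
\[
\sum_{s,v}\sum_{i\ne j}\frac{\alpha^2\nu_i(s,v)\nu_j(s,v)}{\rho(s,v)^2}\le\alpha^2mN .
\]

Finally consider the terms of $Z_{ij}^2$ that use two steps $s<u$. Set
\[
M(u,s,v)=\max_{v'}\,[\Phi(u,s+1)W(s)]_{v'v}.
\]
If $X_j(u,v')=1$, lineage $j$ is at $v'$ at time $u$. Dropping the events $B_j$ and using the Markov property,
\[
\E\{X_j(u,v')X_j(s,v)\}\le\alpha^2\nu_j(u,v')M(u,s,v).
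\]
Summation over $j$ cancels the denominator $\rho(u,v')$, and $\sum_{v'}X_i(u,v')\le J_i(u)$. So these terms contribute at most
\[
2\alpha^2\sum_{s,v}\frac1{\rho(s,v)}\sum_i\E\Big\{X_i(s,v)\sum_{u>s}J_i(u)M(u,s,v)\Big\}.
\]
The quantity $M(u,s,v)$ is nonincreasing in $u$, because multiplication on the left by $P(u)$ averages the rows. On $B_i(s)$, summation by parts and \eqref{eq:regular} therefore give
\[
\sum_{u>s}J_i(u)M(u,s,v)\le8\alpha\sum_{u>s}M(u,s,v).
\]
Also $\sum_i\E X_i(s,v)\le\alpha\rho(s,v)$, and $\sum_vM(u,s,v)\le L(\Phi(u,s+1))$ by \eqref{eq:L}. The third contribution is thus at most
\[
16\alpha^4\sum_{s<u}L(\Phi(u,s+1))\le16\alpha^4\big(m^2/2+m\Gamma\big).
\]

Adding the three bounds and using $k\ge2$ and $R\le mk/8$,
\begin{equation}\label{eq:second}
\E\sum_iZ_i^2\le\alpha^4\big(2km^2+8m^2+16mR\big)\le8\alpha^4km^2 .
\end{equation}
Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:cover} gives $\E|S|\ge k/2048$.
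\end{pf}

We now obtain the time bound. No attempt is made to optimize the constant.

\begin{Theorem}\label{th:time}
Let $W(t)$ be any sequence of stochastic matrices, let $\alpha_n(t)\ge\alpha>0$, and suppose $\Gamma<\infty$. Put $h=\lceil2^{17}(N/\alpha^2+\Gamma)\rceil$. For all initial beliefs,
\[
\Pr(T>jh)\le2^{1-j}\quad(j=0,1,2,\dots),\qquad\E T\le3h .
\]
\end{Theorem}
\begin{pf}
Fix an integer $k_0\ge1$, and let $\sigma_{k_0}$ be the number of steps until at most $k_0$ lineages remain. Run the lineages in blocks, using a block of length $m(k)=\lceil8R/k+1/\alpha\rceil$ when $k>k_0$ lineages are present. Define
\[
f(k)=\sum_{j=1}^k\frac{m(j\vee k_0)}{j\vee k_0}.
\]
The ratio $m(j)/j$ is decreasing. By Lemma \ref{lem:key}, each block therefore lowers $f$ in conditional expectation by at least $2^{-11}$ times the length of the block. Sum over blocks and use $m(j)\le8R/j+2/\alpha$. For any start with $k$ lineages, this gives
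\begin{equation}\label{eq:down}
\E\sigma_{k_0}\le2^{11}f(k)\le2^{11}\Big(\frac{16R}{k_0}+\frac{2(1+\ln k)}\alpha\Big).
\end{equation}

Let $K$ be the number of lineages left after $h$ steps. Put $\psi(1)=0$ and $\psi(k)=1+\alpha k/N$ for $k\ge2$. We claim that
\begin{equation}\label{eq:half}
\E\psi(K)\le\psi(k)/2 .
\end{equation}
If $k\le6N/\alpha$, then \eqref{eq:down} and $1+\ln k\le k$ give $\E\sigma_1\le2^{11}\cdot28R\le h/2$. Hence $\Pr(K\ge2)\le1/2$, and \eqref{eq:half} follows because $K\le k$.

Now let $y=\alpha k/N>6$. In each step the lineages that jump leave at most $N$ survivors, and each lineage fails to jump with probability at most $1-\alpha$. Thus $\E K\le(1-\alpha)^hk+N/\alpha\le k/4+N/\alpha$. It follows that $\E\psi(K)\le2+y/4\le(1+y)/2$, which proves the claim.

Apply Lemma \ref{lem:future} with $t=jh$ and $s=0$. Both colors can occur only if at least two lineages survive. By \eqref{eq:half}, this has probability at most $2^{-j}\E\psi(G)\le2^{1-j}$. Summing the tail gives $\E T\le3h$.
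\end{pf}

\begin{Corollary}\label{cor:mix}
If $\alpha_n(t)\ge\alpha>0$ and $\delta(\Phi(s+\tau,s))\le1/2$ for all $s$, then
\[
\E T\le CN(\tau+\alpha^{-2})
\]
for an absolute constant $C$.
\end{Corollary}
\begin{pf}
We have $\delta(\Phi(t,s))\le2^{-\lfloor(t-s)/\tau\rfloor}$, so \eqref{eq:L} gives $\Gamma\le2(N-1)\tau$.
\end{pf}

The term $N/\alpha^2$ accounts for the slow accumulation of sampling noise, and $\Gamma$ accounts for the network. The two costs enter as a sum and not as a product.

\subsection{Vertex-transitive networks}

Call $W$ {\it vertex-transitive} if a group of permutations acting transitively on the agents preserves the weights. The network may be directed.

\begin{Theorem}\label{th:trans}
Let $W$ be fixed, irreducible and vertex-transitive, and let all rates equal $\alpha\in(0,1)$. If $x(0)=p\one$, then
\[
\tfrac23\,p(1-p)\,R\le\E T\le3\lceil2^{17}R\rceil .
\]
\end{Theorem}

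The proof computes a mean coalescence time, in the spirit of Strobeck's identity for subdivided populations \cite{strobeck}, and compares it with $\Gamma$.

\begin{pf}
The matrix $W$ is doubly stochastic and $P^r\to\Pi$ geometrically. So $\Gamma<\infty$, and the upper bound is Theorem \ref{th:time}. Writing $Q_n$ for row $n$ of $Q$ and $\|\cdot\|_F$ for the Frobenius norm, put
\[
H(n,n')=\sum_{r\ge0}\Big(\big\langle(P^rW)_n,(P^rW)_{n'}\big\rangle-\frac1N\Big),\qquad g=\sum_{r\ge0}\|P^rW-\Pi\|_F^2 .
\]
Transitivity gives $H(v,v)=g/N\ge0$ for all $v$. Double stochasticity gives $\sum_{n,n'}H(n,n')=0$. Hence there are $n\ne n'$ with $H(n,n')\le0$.

Start two free lineages at $n,n'$, using $W$ and $\alpha$ at every step. Let $v_r,v'_r$ be their locations after $r$ steps, and put $c_r=\langle W_{v_r},W_{v'_r}\rangle$. Let $\sigma$ be the number of steps until they first jump together to the same agent. It has finite mean because $P$ is primitive. Such a jump occurs next with conditional probability $\alpha^2c_r$, so $\E\sum_{r<\sigma}c_r=\alpha^{-2}$. The process
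\[
H(v_r,v'_r)+\sum_{l<r}(c_l-1/N)
\]
is a martingale with bounded increments. Stopping it at $\sigma$, where $v_\sigma=v'_\sigma$, yields
\[
\E\sigma=N/\alpha^2+g-NH(n,n')\ge N/\alpha^2+g .
\]
By Lemma \ref{lem:dual}, $\Pr(T>t)\ge\Pr(a_n(t)\ne a_{n'}(t))=2p(1-p)\Pr(\sigma>t)$. Therefore
\begin{equation}\label{eq:lower}
\E T\ge2p(1-p)\,(N/\alpha^2+g).
\end{equation}

Let $f_r=\|P^r-\Pi\|_F^2$. Every row and every column of $P^r-\Pi$ has squared Euclidean norm $f_r/N$. So the entries of $P^{2r}-\Pi=(P^r-\Pi)^2$ are at most $f_r/N$, and $L(P^{2r+1})\le L(P^{2r})\le1+f_r$. Thus $\Gamma\le2\sum_rf_r$. By convexity,
\[
f_{r+1}\le(1-\alpha)f_r+\alpha\|P^rW-\Pi\|_F^2 .
\]
Summing over $r$ gives $\sum_rf_r\le(N-1)/\alpha+g$. Hence $R\le3(N/\alpha^2+g)$, and \eqref{eq:lower} completes the proof.
\end{pf}

\subsection{Weak social pressure}

We return to the setting of \cite{ls} and let the rate tend to zero. The weighted mean belief then approaches the Wright--Fisher diffusion
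\begin{equation}\label{eq:wf}
dy_u=\sqrt{y_u(1-y_u)}\,d\beta_u,\qquad y_0=q_0,
\end{equation}
where $\beta$ is a Brownian motion. This is an instance of the strong migration limit of Nagylaki \cite{nagylaki}. Equation \eqref{eq:wf} has a unique solution in law. Its absorption time $\zeta$ in $\{0,1\}$ has mean $-2[q_0\ln q_0+(1-q_0)\ln(1-q_0)]$; see \cite[Chapter 10]{ek}. Convergence of paths does not by itself control the last dissenting action. The estimate \eqref{eq:down} supplies that control.

\begin{Theorem}\label{th:weak}
Fix an irreducible $W$ with stationary vector $\pi$, and fix $x(0)$ with $q_0=\pi^Tx(0)\in(0,1)$. Let all rates equal $\alpha$. As $\alpha\to0$, the variable $\alpha^2\|\pi\|_2^2\,T$ converges in distribution to $\zeta$, and
\[
\E T\sim\frac{-2\,[\,q_0\ln q_0+(1-q_0)\ln(1-q_0)\,]}{\alpha^2\sum_n\pi_n^2}.
\]
\end{Theorem}
\begin{pf}
Constants may depend on $W$. Since $P^{\lceil c/\alpha\rceil}\to e^{c(W-I)}$ for each $c>0$, the hypothesis of Corollary \ref{cor:mix} holds with $\tau=O(1/\alpha)$. Thus $\sum_r\delta(P^r)=O(1/\alpha)$ and $R=O(\alpha^{-2})$. Put $\lambda=\alpha^2\|\pi\|_2^2$, $q(t)=\pi^Tx(t)$ and $\xi(t)=a(t)-x(t)$. Then
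\[
x(t)-q(t)\one=(P^t-\one\pi^T)x(0)+\alpha\sum_{s<t}(P^{t-1-s}-\one\pi^T)W\xi(s).
\]
The summands are orthogonal martingale differences, and $\|(P^r-\one\pi^T)z\|\le2\delta(P^r)\|z\|$. Consequently
\begin{equation}\label{eq:sync}
\E\|x(t)-q(t)\one\|=O\big(\delta(P^t)+\sqrt\alpha\big).
\end{equation}

The martingale $q(t)$ has increments of size at most $\alpha$, with conditional variances
\[
\alpha^2\sum_n\pi_n^2x_n(t)(1-x_n(t))=\lambda\,q(t)(1-q(t))+O\big(\lambda\|x(t)-q(t)\one\|\big).
\]
Let $y^\alpha_u=q(\lfloor u/\lambda\rfloor)$. Its jumps, and those of its predictable quadratic variation, tend to zero uniformly. By \eqref{eq:sync}, this variation differs from $\int_0^uy^\alpha_r(1-y^\alpha_r)\,dr$ by a quantity tending to zero in probability, uniformly on bounded intervals. Together with uniqueness for \eqref{eq:wf}, these are the hypotheses of the diffusion approximation theorem \cite[Theorem 7.4.1]{ek}, which gives $y^\alpha\Rightarrow y$. By \eqref{eq:sync} again, $x(\lfloor u/\lambda\rfloor)\Rightarrow y_u\one$ for each $u>0$.

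Fix $0<u<u'$, and put $t=\lfloor u/\lambda\rfloor$ and $t'=\lfloor u'/\lambda\rfloor$. If $T\le t$, then $d(t')\le(1-\alpha)^{t'-t}$, which tends to zero. Hence
\[
\limsup_{\alpha\to0}\Pr(\lambda T\le u)\le\Pr(\zeta\le u').
\]
Conversely, apply Lemma \ref{lem:future} from time $t'$ back to time $t$. If $d(t)<\epsilon$ and at most $k_0$ lineages survive, both colors occur with probability at most $k_0\epsilon$. So
\[
\Pr(T>t')\le\Pr(d(t)\ge\epsilon)+k_0\epsilon+\Pr(\sigma_{k_0}>t'-t).
\]
The first term has upper limit at most $\Pr(\zeta>u)$. By \eqref{eq:down}, Markov's inequality and $\E\ln G\le\ln(N/\alpha)$, the last has upper limit $O(1/k_0)$. Letting $\epsilon\to0$ and then $k_0\to\infty$ gives
\[
\limsup_{\alpha\to0}\Pr(\lambda T>u')\le\Pr(\zeta>u).
\]
The two inequalities prove $\lambda T\Rightarrow\zeta$. The tail bound of Theorem \ref{th:time} makes $\lambda T$ uniformly integrable, so the means converge.
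\end{pf}

Under weak pressure, then, a fixed network affects the time scale only through its effective size $1/\|\pi\|_2^2\le N$. Concentrating influence in a few agents speeds up herding.

\section{Worked examples}

Here all rates equal $\alpha\in(0,1)$ and $x(0)=\frac12\one$.

\subsection{Rings and tori}
Let $W$ be symmetric, irreducible and vertex-transitive, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_N$, and let $\alpha\le1/2$. Then $P^r$ is positive semidefinite with constant diagonal. Its column maxima lie on the diagonal, so $L(P^r)=\mathrm{tr}\,P^r$. Theorem \ref{th:trans} gives, up to absolute constants,
\[
\E T\asymp\frac N{\alpha^2}+\frac1\alpha\sum_{j=2}^N\frac1{1-\mu_j}.
\]
For uniform nearest-neighbor weights on a torus with equal sides and fixed dimension, this becomes
\[
\E T\asymp
\begin{cases}
N/\alpha^2+N^2/\alpha&\text{on the ring},\\
N/\alpha^2+(N\ln N)/\alpha&\text{in dimension two},\\
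N/\alpha^2&\text{in dimension three or more}.
\end{cases}
\]

\subsection{The slowest networks for a given averaging time}
Take any $N\ge2$ and any integer $\tau\ge1/\alpha$. Let $W=(1-\epsilon)I+\epsilon\Pi$ with $\epsilon=1/(\alpha\tau)$. Then $\delta(P^r)=(1-1/\tau)^r$ and $L(P^r)-1=(N-1)(1-1/\tau)^r$. So $\delta(P^\tau)\le1/2$ and $\Gamma=(N-1)\tau$. Theorem \ref{th:trans} gives $\E T\ge N(\tau+\alpha^{-2})/12$. In this range, Corollary \ref{cor:mix} is therefore sharp in $N$, $\tau$ and $\alpha$ simultaneously.

\subsection{Switching balanced networks}
Let $\alpha\le1/2$ and let every $W(t)$ be doubly stochastic. Suppose that at each time the edges of weight at least $\eta$ form a connected graph when directions are ignored. We show in the Appendix that $\Gamma=O(N^2/(\alpha\eta))$. However the network switches,
\[
\E T=O\Big(\frac N{\alpha^2}+\frac{N^2}{\alpha\eta}\Big).
\]
For $N\ge3$ and $\eta\le1/2$, the eigenvalue formula above shows that this order is attained by the fixed ring with weight $\eta$ on each neighbor and the remaining weight on the agent itself.

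\section{Conclusions}
When rates are comparable across agents and the networks do not react to the actions, herding from every start requires exactly two things: consensus of the mean dynamics and an infinite sum of squared rates. For rates bounded below, the expected herding time is $O(N/\alpha^2+\Gamma)$, and fixed vertex-transitive networks attain this order. It is not the exact order on every network, since Theorem \ref{th:weak} gives shorter times when influence is concentrated. Networks that depend on the beliefs, as in bounded confidence models, are outside the scope of these results.

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem:pair}}
Choose $0=t_0<s_1<t_1<s_2<\cdots$ with $V_j:=V(t_{j-1},s_j)\ge1$ and $\delta(\Phi(t_j,s_j))\le1/2$. Start two free lineages anywhere at time $t_j$. For $s<s_j$, the laws $\nu,\nu'$ of their destinations in step $s$ are rows of $\Phi(t_j,s+1)W(s)$. They are within total variation distance $1/2$, so
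\[
\sum_v\nu_v\nu'_v\ge\frac1N\Big(\sum_v\min(\nu_v,\nu'_v)\Big)^2\ge\frac1{4N}.
\]
Let $Z$ count the steps $s\in[t_{j-1},s_j)$ in which the destinations agree and both uniform variables are below $\alpha(s)$. Then $\E Z\ge V_j/(4N)$. Given the steps already performed, step $s$ is counted with probability at most $\alpha(s)^2$. Hence $\E Z^2\le(1+2V_j)\E Z$, and
\[
\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac1{12N}.
\]
Two lineages started at a time $t\ge t_j$ thus reach time $0$ unmerged with probability at most $(1-1/(12N))^j$. By Lemma \ref{lem:dual}, this also bounds $\E\{x_n(t)(1-x_{n'}(t))\}$ for all $n,n'$. Finally, $d(t)^2\le\sum_{n,n'}x_n(t)(1-x_{n'}(t))$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:stable}}
We condition on the state at the starting time. The letter $C$ denotes absolute constants.

{\it A maximal inequality.} Suppose $\|x(s)\|\le\epsilon$. For $s\le u\le t$, put
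\[
D(u,t)=\|x(t)-\Phi(t,u)x(u)\|,\qquad D^*(u,t)=\max_{u\le r\le t}D(u,r).
\]
With $\xi(r)=a(r)-x(r)$,
\[
x(t)-\Phi(t,u)x(u)=\sum_{r=u}^{t-1}\Phi(t,r+1)A(r)W(r)\xi(r).
\]
The matrix multiplying $\xi(r)$ is nonnegative, with row sums at most $\kappa\alpha(r)$. Also $\E\xi_v(r)^4\le\E x_v(r)\le\epsilon$. Each coordinate is therefore a sum of martingale differences $z_r$ with $\|z_r\|_{L^4}\le\kappa\alpha(r)\epsilon^{1/4}$. Burkholder's inequality, in the form $\|\sum z_r\|_{L^4}^2\le C\sum\|z_r\|_{L^4}^2$, gives
\[
\|D(u,t)\|_{L^4}\le c\,V(u,t)^{1/2},\qquad c=C\kappa(N\epsilon)^{1/4}.
\]

We pass to $D^*$ by the bisection argument of M\'oricz \cite{moricz}. We claim that $\|D^*(u,t)\|_{L^4}\le\gamma c\,V(u,t)^{1/2}$ with $\gamma=(1-2^{-1/4})^{-1}$, and use induction on $t-u$. The claim is trivial if $V=V(u,t)$ is zero. Otherwise let $l$ be the first index with $V(u,l)>V/2$. Then $V(u,l-1)\le V/2$ and $V(l,t)\le V/2$. Stochastic matrices contract the maximum norm, so $D(u,r)\le D(u,l)+D(l,r)$ for $r\ge l$. Hence
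\[
D^*(u,t)\le D(u,l)+\max\{D^*(u,l-1),D^*(l,t)\}.
\]
By induction, the right side has $L^4$ norm at most $cV^{1/2}+2^{1/4}\gamma c(V/2)^{1/2}=\gamma cV^{1/2}$. This proves the claim, and so
\begin{equation}\label{eq:max}
\E D^*(s,t)^4\le C\kappa^4N\epsilon\,V(s,t)^2 .
\end{equation}

{\it Halving small beliefs.} Suppose $\|x(s)\|\le2^{-j}$. Let $t$ be the first time with $V(s,t)\ge2j+2$, so that $V(s,t)\le2j+3$. Start $k=2^{j+1}$ lineages at each agent at time $t$, and let $K(r)$ be their total number at time $r$.

Once the destinations for step $r$ are drawn, we can form at least $(K(r+1)-N)/2$ disjoint pairs with equal destinations. Each pair jumps together with probability at least $\alpha(r)^2$. Thus
\[
\E K(r)-N\le\big(1-\alpha(r)^2/2\big)\big(\E K(r+1)-N\big),
\]
and $\E K(s)\le N+Nke^{-j-1}\le2N$. By Lemma \ref{lem:dual} and a union bound,
\[
\E\Big\{1-\prod_n(1-x_n(t))^k\Big\}\le2N2^{-j}.
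\]
The expression in braces exceeds $1/2$ when $\|x(t)\|>1/k$. Therefore
\begin{equation}\label{eq:halve}
\Pr\big(\|x(t)\|>2^{-j-1}\big)\le4N2^{-j}.
\end{equation}
Moreover $\|x(r)\|\le2^{-j}+D(s,r)$. If $2^{-j}\le\theta/2$, then \eqref{eq:max} gives
\begin{equation}\label{eq:excursion}
\Pr\Big(\max_{s\le r\le t}\|x(r)\|>\theta\Big)\le C\kappa^4N\theta^{-4}2^{-j}(2j+3)^2 .
\end{equation}

{\it Iteration.} Apply \eqref{eq:halve} and \eqref{eq:excursion} on consecutive intervals, for $j=j_0,j_0+1,\dots$, until one of the two events occurs. The bounds are summable in $j$. For large $j_0$, depending only on $\theta$, $\kappa$ and $N$, their total is at most $\theta$. Take $\epsilon=2^{-j_0}$. \hfill$\square$

\subsection*{The bound on $\Gamma$ for switching balanced networks}
We use a standard Nash-type argument; compare \cite{ss} for the reversible case. For a probability row vector $p$, put $e(p)=\|p\|_2^2-1/N$. With $P=P(t)$,
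\[
e(p)-e(pP)=\sum_{n<n'}(PP^T)_{nn'}(p_n-p_{n'})^2 ,
\]
and $(PP^T)_{nn'}\ge\alpha\eta/2$ on the edges of a connected graph.

Suppose $e(p)>0$, and let $b=\max_np_n-1/N\ge e(p)$. Follow a simple path from a maximizer of $p$ to the first agent with $p_n\le1/N+b/2$. It has at most $2/b$ edges, so the squared differences along it sum to at least $b^3/8$. Along a simple path from a maximizer to a minimizer, they sum to at least $(\max p-\min p)^2/N\ge e(p)/N^2$. Hence, with $c=\alpha\eta/16$,
\[
e(pP)\le e(p)-c\max\{e(p)^3,\,e(p)/N^2\}.
\]
The cubic term increases $e(p)^{-2}$ by at least $2c$ in each step. Using it for $r\ge1$ factors and the linear term for $r$ more, we find that after $2r$ factors $e$ is at most
\[
\epsilon_r=(2cr)^{-1/2}\exp(-cr/N^2).
\]
The same holds for the transposed matrices. Splitting a product of at least $4r$ factors in two and applying the Cauchy--Schwarz inequality shows that its entries are at most $1/N+\epsilon_r$. So $\Gamma\le4N(1+\sum_{r\ge1}\epsilon_r)=O(N^2/(\alpha\eta))$. \hfill$\square$

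\end{document}
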